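# The Worst-Case Cost of Sparsity in Greedy Kernel Partial Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse Maximal Covariance (SMC) and Sparse Maximal Alignment (SMA) extract features under the Partial Least Squares (PLS) deflation. Their $p$-sparse versions build each of $k$ projection directions from the best $p$ training examples. We determine the worst-case mean squared training error of both methods, up to absolute constants and for all $k$ and $p$, when the examples have norm at most one and the labels come from a linear function of norm at most one. For $p$-SMC there are three regimes: the error has order $1/(k\sqrt p)$ for $p\le k$, order $(kp)^{-3/4}$ for $k\le p\le k^3$, and order $k^{-3}$ for $p\ge k^3$. For $p$-SMA it has order $1/(p\sqrt k)$. The best $p$-sparse directions achieve order $1/(kp)$, so both greedy rules can be improved by polynomial factors. In particular, $p$-SMC needs order $k^3$ examples per direction to match the worst-case rate of dense kernel PLS, although order $k^2$ well-chosen examples suffice. The upper bounds hold for every bounded kernel and extend to noisy labels. The lower bounds use the linear kernel on high-dimensional samples that depend on $k$ and $p$.

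**Index Terms**—Kernel methods, feature extraction, partial least squares (PLS), greedy algorithms, lower bounds.

## 1 Introduction

Dhanjal, Gunn, and Shawe-Taylor [1] proposed a sparse alternative to Kernel Partial Least Squares (KPLS) [2]. One keeps the PLS deflation but restricts each projection direction to a combination of $p$ training examples, so that $k$ features of a new point cost at most $kp$ kernel evaluations. The direction maximizes either covariance ($p$-SMC) or kernel target alignment [3] ($p$-SMA).

Section 4.3 of [1] asks what this restriction costs, and studies the question on a synthetic data set with $p\le3$. There, $p=1$ gave the best return per kernel evaluation for both criteria. The authors also suggest that further iterations can make up for what sparsity loses.

We answer the question in the worst case for all $k$ and $p$. Suppose that the examples have norm at most one in feature space, and that the labels are given by a linear function of norm at most one. We prove that the worst-case mean squared training error of $p$-SMC after $k$ iterations is within absolute constant factors of

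$$
E(k,p)=\begin{cases}
1/(k\sqrt p), & p\le k,\\
(kp)^{-3/4}, & k\le p\le k^3,\\
k^{-3}, & p\ge k^3 .
\end{cases}\tag{1}
$$

The corresponding order for $p$-SMA is $1/(p\sqrt k)$, and the best possible order is $1/(kp)$. Thus, in the worst case, spending a fixed budget of kernel evaluations on single-example directions is optimal for covariance and is the worst allocation for alignment.

The middle regime of (1) is the main contribution. Dense PLS converges quickly because its directions are mutually orthogonal, a property which sparse directions lack. Our upper bound shows that a weakened form of it survives over about $\sqrt{p/k}$ iterations, and an example built from a Hadamard matrix shows that this cannot be improved.

Section 2 defines the methods and reviews earlier work. Sections 3 and 4 prove the upper and lower bounds for $p$-SMC, and Section 5 treats $p$-SMA. Section 6 compares the methods and covers noisy labels. Section 7 concludes.

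## 2 Sparse Feature Extraction

Let $\mathbf X$ have rows $\mathbf x_1,\dots,\mathbf x_\ell$ with $\|\mathbf x_i\|\le1$, and let $\mathbf y\in\mathbb R^\ell$ contain the labels. For a kernel method the rows are the feature vectors, written in an orthonormal basis of their span. Put $\mathbf K=\mathbf{XX}'$ and $\boldsymbol\Sigma=\mathbf X'\mathbf X/\ell$, so that $\operatorname{tr}\boldsymbol\Sigma\le1$. On $\mathbb R^\ell$ we use $\langle\mathbf a,\mathbf b\rangle_\ell=\mathbf a'\mathbf b/\ell$ and the associated norm $\|\cdot\|_\ell$.

**Definition 2.1.** *A sample is* normalized *if $\|\mathbf x_i\|\le1$ for all $i$ and $\mathbf y=\mathbf{Xw}$ for some $\|\mathbf w\|\le1$. A direction is* $p$-sparse *if it is a linear combination of at most $p$ examples.*

### 2.1 Deflation and Selection Rules

Given unit directions $\mathbf u_1,\mathbf u_2,\dots$, let $V_j=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_j)$. The PLS deflation produces the feature $\boldsymbol\tau_j$, which is the component of $\mathbf{Xu}_j$ orthogonal to $\mathbf XV_{j-1}$. Let $\mathbf r_j$ be the residual of the least squares regression of $\mathbf y$ on $\mathbf XV_j$, with $\mathbf r_0=\mathbf y$, and define

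$$
a_j=\|\mathbf r_j\|_\ell^2,\qquad \mathbf g_j=\mathbf X'\mathbf r_j/\ell,\qquad s_j=\|\boldsymbol\tau_j\|_\ell^2,\qquad \gamma_j=\langle\boldsymbol\tau_j,\mathbf y\rangle_\ell .
$$

We call $a_j$ the error and $\mathbf g_j$ the gradient. Orthogonality of the residuals gives

$$
\gamma_j=\mathbf u_j'\mathbf g_{j-1},\qquad a_{j-1}-a_j=\gamma_j^2/s_j,\qquad \mathbf g_j\perp V_j, \tag{2}
$$

and $\langle\mathbf r_i,\mathbf r_j\rangle_\ell=a_j$ for $i\le j$.

The two rules are optimizations (7) and (9) of [1], with $\mathbf u_j=\mathbf X'\boldsymbol\beta_j$ as in Algorithm 2 of that paper:

- $p$-SMC chooses a $p$-sparse unit direction which maximizes $\gamma_j$.
- $p$-SMA chooses a $p$-sparse direction which maximizes $\gamma_j^2/s_j$, that is, one which minimizes $a_j$.

If the gradient vanishes, the algorithm stops and the error stays constant. For a normalized sample this happens only at zero error, since $\mathbf w'\mathbf g_j=a_j$. When $p\ge\ell$, $p$-SMC is KPLS.

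Our lower bounds also hold for centered data. Appending $(-\mathbf x_i,-y_i)$ for every $i$ centers a sample without changing $\boldsymbol\Sigma$, $\mathbf g_0$, $a_0$, or the set of $p$-sparse directions.

### 2.2 Measuring the Cost

The cumulative alignment used in [1] equals $1-a_k/a_0$, so bounds on $a_k$ are also bounds on alignment. The other measure in [1] is the cumulative square covariance $\sum_j\gamma_j^2$. We do not use it, because a loss in this quantity need not be recoverable by iterating.

To see this, take $\mathbf x_\pm=(\pm\sqrt{1-\epsilon^2},\epsilon)'$ and $\mathbf w=(0,1)'$. One PLS step has $\gamma_1^2=\epsilon^4$. SMC has $\gamma_1=\epsilon^3$ and $\gamma_2=(\mathbf x_++\mathbf x_-)'\mathbf g_1=2\epsilon a_1\le2\epsilon^3$, and then stops. Its total is at most $5\epsilon^6$.

### 2.3 Earlier Work

The two ends of the range of $p$ are related to well-studied algorithms. KPLS is a conjugate gradient method [4]. The convergence of conjugate gradients under a trace bound is studied in [5], and a gradient complexity of order $\epsilon^{-1/3}$, up to logarithms, is obtained in [6] with a matching lower bound. We claim no novelty for the rate $k^{-3}$ of the dense method.

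For $p=1$, SMC and SMA are forms of kernel matching pursuit [7], corresponding to the orthogonal greedy and stepwise projection algorithms. The bounds of Barron et al. [8] give $a_k=O(k^{-1/2})$ in our setting. Siegel and Xu [9] and Li and Siegel [10] obtain faster rates for the orthogonal greedy algorithm on compact dictionaries, and related rates for kernel interpolation appear in [11]. Lemma 3.1 is a version of the volume argument of [10], and for $p=1$ our upper bound on SMC is essentially an application of their method.

The orthogonal super greedy algorithm [12] also adds several elements per iteration, but it refits all of their coefficients. Here, the $p$ coefficients within a direction are frozen once they have been chosen. We know of no earlier analysis giving the joint dependence on $k$ and $p$ for either rule.

### 2.4 The Best Sparse Directions

The following benchmark is standard in substance. Its upper bound is the Widrow-Hoff analysis of [13], and its lower bound uses the identity kernel, as in [14].

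**Proposition 2.2.** *For every normalized sample, there are at most $k$ directions, each $p$-sparse, whose error is at most $1/(kp+1)$. There is a normalized sample on which any such directions leave error at least $1/(4kp)$.*

**Proof.** Put $n=kp$ and $\mathbf v_0=\mathbf 0$. At step $t$, draw $i$ uniformly and set $\mathbf v_t=\mathbf v_{t-1}+(y_i-\mathbf x_i'\mathbf v_{t-1})\mathbf x_i$. This decreases $\|\mathbf w-\mathbf v\|^2$ by at least $(y_i-\mathbf x_i'\mathbf v_{t-1})^2$. Summing over $n+1$ steps gives $\sum_{t=0}^n\mathbb E\|\mathbf y-\mathbf{Xv}_t\|_\ell^2\le1$.

By convexity, the average of $\mathbf v_0,\dots,\mathbf v_n$ has expected error at most $1/(n+1)$. It is a combination of $n$ examples, and hence a sum of $k$ vectors which are $p$-sparse.

For the lower bound, take $\mathbf X=\mathbf I$ with $\ell=2n$ and $y_i=\ell^{-1/2}$. Every feature vanishes on the unselected examples, which make up at least half of the sample. □

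## 3 An Upper Bound for Sparse Maximal Covariance

By (2), an iteration makes progress when its covariance is large and its feature has small variance. We first bound these quantities for individual iterations, and then show how covariance accumulates over several.

### 3.1 Individual Iterations

**Lemma 3.1.** *For any unit directions and any set $J$ of $n$ iterations, $\prod_{j\in J}s_j\le n^{-n}$. In particular, fewer than $n$ iterations have $s_j>1/n$.*

**Proof.** Let $\mathbf U$ have columns $\mathbf u_j$, $j\in J$. Orthogonalizing only against earlier members of $J$ can only increase each $s_j$, so $\prod_{j\in J}s_j\le\det(\mathbf U'\boldsymbol\Sigma\mathbf U)$. We may assume that $\mathbf U$ has full column rank. If $\mathbf Q$ is an orthonormal basis of its range, the determinant equals $\det(\mathbf U'\mathbf U)\det(\mathbf Q'\boldsymbol\Sigma\mathbf Q)$. The first factor is at most one by Hadamard's inequality. The second is at most $(\operatorname{tr}\boldsymbol\Sigma/n)^n$ by the arithmetic-geometric mean inequality. □

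To describe how much of a gradient $p$ examples can capture, define

$$
\mathbf N=(\mathbf I+p\boldsymbol\Sigma)^{-1},\qquad \mathbf M=\mathbf I-\mathbf N .
$$

Both matrices are positive semidefinite. Writing $\|\mathbf g\|_{\mathbf M}^2=\mathbf g'\mathbf{Mg}$, and similarly for $\mathbf N$, we have $\|\mathbf g\|^2=\|\mathbf g\|_{\mathbf M}^2+\|\mathbf g\|_{\mathbf N}^2$. The next lemma uses Maurey's sampling argument [15].

**Lemma 3.2.** *Every iteration of $p$-SMC satisfies $\gamma_j^2\ge\|\mathbf g_{j-1}\|_{\mathbf M}^2$.*

**Proof.** Write $\mathbf g=\mathbf g_{j-1}$ and $\boldsymbol\psi=\mathbf{Ng}$, so that $\mathbf g=\boldsymbol\psi+p\boldsymbol{\Sigma\psi}$. Draw $i_1,\dots,i_p$ independently and uniformly, and let $\mathbf v=\sum_t(\mathbf x_{i_t}'\boldsymbol\psi)\mathbf x_{i_t}$. Its mean is $p\boldsymbol{\Sigma\psi}$ and its total variance is at most $p\boldsymbol\psi'\boldsymbol{\Sigma\psi}$. Hence

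$$
\mathbb E\|\mathbf g-\mathbf v\|^2\le\|\boldsymbol\psi\|^2+p\boldsymbol\psi'\boldsymbol{\Sigma\psi}=\|\mathbf g\|_{\mathbf N}^2 .
$$

For some outcome, the projection of $\mathbf g$ onto the span of $\mathbf v$ therefore has squared norm at least $\|\mathbf g\|_{\mathbf M}^2$. □

Call $\mathbf r\in\mathbb R^\ell$ *regular* if $\|\mathbf X'\mathbf r/\ell\|\ge\|\mathbf r\|_\ell^2$, and define the increasing function

$$
F(a)=\frac{pa^3}{1+pa}.
$$

Note that $F(ta)\ge t^2F(a)$ for $t\ge1$.

**Lemma 3.3.** *Let $\mathbf r\in\mathbb R^\ell$ and $\mathbf g=\mathbf X'\mathbf r/\ell$.*

1. *We have $\|\mathbf g\|_{\mathbf N}^2\le\|\mathbf r\|_\ell^2/p$.*
2. *If $\mathbf r$ is regular, then $\|\mathbf g\|_{\mathbf M}^2\ge F(\|\mathbf r\|_\ell^2)$.*
3. *If $\mathbf r$ is a convex combination of $\mathbf r_0,\dots,\mathbf r_j$, then $\langle\mathbf r,\mathbf y\rangle_\ell\ge\|\mathbf r\|_\ell^2\ge a_j$. For a normalized sample, such an $\mathbf r$ is regular.*

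**Proof.** Assume $\mathbf r\ne\mathbf 0$ and put $a=\|\mathbf r\|_\ell^2$. Let $\lambda$ be a random eigenvalue of $\mathbf K/\ell$, drawn with probability proportional to the squared component of $\mathbf r$ along its eigenvector. Then

$$
\|\mathbf g\|^2=a\,\mathbb E\lambda,\qquad \|\mathbf g\|_{\mathbf N}^2=a\,\mathbb E\frac{\lambda}{1+p\lambda},\qquad \|\mathbf g\|_{\mathbf M}^2=a\,\mathbb E\frac{p\lambda^2}{1+p\lambda}.
$$

Part 1 is immediate. Regularity means that $\mathbb E\lambda\ge a$. Since $p\lambda^2/(1+p\lambda)$ is convex and increasing, part 2 follows from Jensen's inequality.

For part 3, write $\mathbf r=\sum_ic_i\mathbf r_i$. By convexity, $\langle\mathbf r,\mathbf y\rangle_\ell=\sum_ic_ia_i\ge\|\mathbf r\|_\ell^2$. Also $\langle\mathbf r,\mathbf r_j\rangle_\ell=a_j$, so the Cauchy-Schwarz inequality gives $\|\mathbf r\|_\ell^2\ge a_j$. For a normalized sample, $\|\mathbf g\|\ge\mathbf w'\mathbf g=\langle\mathbf r,\mathbf y\rangle_\ell$. □

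Regularity of $\mathbf y$ implies $a_0\le1$, because $\|\mathbf X'\mathbf y/\ell\|\le\|\mathbf y\|_\ell$.

### 3.2 Accumulation of Covariance

The preceding lemmas show that one iteration of $p$-SMC on a normalized sample satisfies

$$
F(a_j)\le F(a_{j-1})\le s_j(a_{j-1}-a_j). \tag{3}
$$

To do better when $p>k$, we use the fact that each direction is orthogonal to all later gradients. While the error changes little, the gradients are close in the $\mathbf N$-norm. They must then differ in the $\mathbf M$-norm, which forces cancellation when they are averaged backward in time.

**Lemma 3.4.** *Run $p$-SMC on a normalized sample. Let $j_1>j_2>\dots>j_m$ be iterations with $s_{j_q}\le s$ for all $q$, and let $\Delta=a_{j_m-1}-a_{j_1}$. Then*

$$
F(a_{j_1})\le\Delta\left(\frac{4s}{m^2}+\frac1p\right). \tag{4}
$$

**Proof.** Put $\mathbf h_q=\mathbf g_{j_q-1}$ and $c_q=\gamma_{j_q}$. By (2), $\sum_qc_q^2\le s\Delta$. Define the convex combinations

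$$
\mathbf b_q=\frac{2}{q(q+1)}\sum_{i=1}^q i\,\mathbf h_i .
$$

For $q\ge2$ we have $\mathbf b_q=(1-\theta)\mathbf b_{q-1}+\theta\mathbf h_q$, where $\theta=2/(q+1)$.

Any two of the residuals $\mathbf r_{j_i-1}$ have squared distance at most $\Delta$. The same is then true of one such residual and a convex combination of the others. Part 1 of Lemma 3.3 gives $\|\mathbf h_q-\mathbf b_{q-1}\|_{\mathbf N}^2\le\Delta/p$.

By (2), $\mathbf u_{j_q}$ is orthogonal to $\mathbf h_1,\dots,\mathbf h_{q-1}$. Therefore $c_q=\mathbf u_{j_q}'(\mathbf h_q-\mathbf b_{q-1})\le\|\mathbf h_q-\mathbf b_{q-1}\|$, and so

$$
\|\mathbf h_q-\mathbf b_{q-1}\|_{\mathbf M}^2\ge c_q^2-\Delta/p .
$$

Lemma 3.2 gives $\|\mathbf h_q\|_{\mathbf M}^2\le c_q^2$. Combining these inequalities,

$$
\begin{aligned}
\|\mathbf b_q\|_{\mathbf M}^2&=(1-\theta)\|\mathbf b_{q-1}\|_{\mathbf M}^2+\theta\|\mathbf h_q\|_{\mathbf M}^2-\theta(1-\theta)\|\mathbf h_q-\mathbf b_{q-1}\|_{\mathbf M}^2\\
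&\le(1-\theta)\|\mathbf b_{q-1}\|_{\mathbf M}^2+\theta^2c_q^2+\theta\Delta/p .
\end{aligned}
$$

Multiplying by $q(q+1)$ yields

$$
q(q+1)\|\mathbf b_q\|_{\mathbf M}^2\le(q-1)q\|\mathbf b_{q-1}\|_{\mathbf M}^2+4c_q^2+2q\Delta/p .
$$

This also holds for $q=1$, with the first term on the right omitted. Summing over $q$ shows that $\|\mathbf b_m\|_{\mathbf M}^2\le4s\Delta/m^2+\Delta/p$.

Finally, $\mathbf b_m$ is the gradient associated with a convex combination of $\mathbf r_0,\dots,\mathbf r_{j_1}$. Parts 2 and 3 of Lemma 3.3 give $\|\mathbf b_m\|_{\mathbf M}^2\ge F(a_{j_1})$. □

### 3.3 The Rate

With $s$ of order $1/k$, the two terms of (4) balance when $m$ is about $\sqrt{p/k}$. The three regimes of (1) correspond to this number being below $1$, between $1$ and $k$, or above $k$.

**Theorem 3.5.** *On every normalized sample, and for all $k,p\ge1$, $p$-SMC satisfies $a_k\le2^{20}E(k,p)$.*

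**Proof.** We may assume that $a_k>0$. Let $3n\le k$ and write $E=E(n,p)$. We first show that

$$
F(a_{3n})\le40\,a_n\,F(E)/E . \tag{5}
$$

By Lemma 3.1, we can choose $n$ of the iterations $n+1,\dots,3n$ with $s_j\le1/n$. For $1\le m\le n$, form $\lfloor n/m\rfloor\ge n/(2m)$ consecutive groups of $m$ of these iterations. Their values of $\Delta$ sum to at most $a_n$, so one group has $\Delta\le2ma_n/n$.

*Case $p\le n$.* Taking $m=1$ and using (3) gives $F(a_{3n})\le2a_n/n^2$. Here $pE\le1$, so $F(E)/E\ge pE^2/2=1/(2n^2)$.

*Case $n\le p\le n^3$.* Take $m=\lceil\sqrt{p/n}\,\rceil$, which is at most $n$ and at most $2\sqrt{p/n}$. By (4),

$$
F(a_{3n})\le5\Delta/p\le20\,a_n\,n^{-3/2}p^{-1/2}.
$$

Again $pE\le1$, so $F(E)/E\ge pE^2/2=n^{-3/2}p^{-1/2}/2$.

*Case $p\ge n^3$.* Take $m=n$, for which $\Delta\le a_n$. Then (4) gives $F(a_{3n})\le5a_n/n^3$. Now $pE\ge1$, so $F(E)/E\ge E/2=1/(2n^3)$.

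This proves (5). Since $F(tE)\ge t^2F(E)$ for $t\ge1$, it follows that

$$
a_{3n}/E\le\max\{1,\sqrt{40a_n/E}\}.
$$

The function $k^3E(k,p)$ is nondecreasing in $k$, so $E\le27E(3n,p)$. With $C=40\cdot27^2$, the bound $a_n\le CE(n,p)$ thus implies $a_{3n}\le CE(3n,p)$. It holds for $n=1$ because $a_1\le1=E(1,p)$. Applying it to the largest power of three not exceeding $k$ gives $a_k\le27C\,E(k,p)\le2^{20}E(k,p)$. □

The selection rule entered the proof only through Lemma 3.2. Thus, the theorem also holds for any rule which meets the inequality of that lemma, whether or not it searches all subsets of $p$ examples.

## 4 A Matching Lower Bound

We now construct samples on which Theorem 3.5 is tight. They have two parts. Base examples carry almost all of the error and admit a slowly converging sequence of directions. A few decoy examples then make each direction in that sequence the unique best $p$-sparse choice.

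The slow sequence adapts the tridiagonal quadratic used in lower bounds for gradient methods [16]. The idea of adding elements that mislead a greedy rule goes back at least to [17]. The additional difficulty here is to rule out every competing set of $p$ examples.

Let $d$ be the smallest power of four with $d\ge2k$, so that $d<8k$. Until Section 4.3, assume $p\le d^3$ and set

$$
m=\left\lceil\tfrac12\sqrt{p/d}\,\right\rceil,\qquad \delta=2^{-11},\qquad \alpha=\frac{2^{-9}}{d\sqrt{pm}},\qquad \gamma=\frac{\sqrt\alpha}{4d}.
$$

We have $m\le d/2$ and $m\le\max\{1,\sqrt{p/d}\}$. Consequently,

$$
\alpha\ge2^{-9}E(d,p)\ge2^{-18}E(k,p). \tag{6}
$$

### 4.1 The Base Examples

Let $\mathbf H$ be the $d\times d$ Kronecker power of the $4\times4$ matrix $\mathbf{11}'-2\mathbf I$. Its entries are $\pm1$, it satisfies $\mathbf H'\mathbf H=d\mathbf I$, and every row sums to $\sqrt d$.

Like the Rudin-Shapiro sequence [18], its rows have small partial sums. Call $\{b4^i+1,\dots,(b+1)4^i\}$ an aligned block. Every row sums to $\pm2^i$ over such a block. An interval is the disjoint union of its maximal aligned blocks, with at most six of each length. Therefore, for every row $i$ and every interval $I$ of length at most $m$,

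$$
\Big|\sum_{t\in I}H_{it}\Big|\le12\sqrt m . \tag{7}
$$

Let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_d$ be the columns of $\mathbf H$, and put $\boldsymbol\sigma_0=\mathbf 0$. Let $\mathbf f_0,\dots,\mathbf f_d$ be the standard basis of $\mathbb R^{d+1}$. Define a matrix $\mathbf Z$, with rows $\mathbf z_1,\dots,\mathbf z_d$, by

$$
\mathbf{Zf}_0=\sqrt\alpha\,\mathbf 1=\sqrt{\alpha/d}\sum_{t=1}^d\boldsymbol\sigma_t,\qquad \mathbf{Zf}_t=\frac{\boldsymbol\sigma_t-\boldsymbol\sigma_{t-1}}{4\sqrt d}\quad(1\le t\le d).
$$

Then $\|\mathbf z_i\|^2\le\alpha+1/4\le1/2$. We take $\mathbf w=\mathbf f_0$.

Suppose that the directions $\mathbf f_1,\dots,\mathbf f_{j-1}$ have been used on this sample. Their features span the same space as $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_{j-1}$, so the residual is $\sqrt{\alpha/d}\sum_{t\ge j}\boldsymbol\sigma_t$. The error and gradient are

$$
\hat a_{j-1}=\alpha\,\frac{d-j+1}{d},\qquad \hat{\mathbf g}_{j-1}=\hat a_{j-1}\mathbf f_0+\gamma\mathbf f_j . \tag{8}
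$$

The next direction $\mathbf f_j$ has covariance $\gamma$ and removes only $\alpha/d$ of the error. The following lemma will certify that $p$ base examples cannot reach this covariance.

**Lemma 4.1.** *For each $1\le j\le k$ there is a vector $\boldsymbol\psi$ such that*

$$
\|\hat{\mathbf g}_{j-1}-\boldsymbol\psi\|^2+2p\max_i(\mathbf z_i'\boldsymbol\psi)^2\le\left(1-\frac{\delta}{6m}\right)\gamma^2 .
$$

**Proof.** Define the tent function

$$
h_t=\frac\delta m\max\left\{0,\,1-\frac{|t-j|}m\right\},
$$

and let $\mathbf h=\sum_{t=1}^dh_t\mathbf f_t$ and $\boldsymbol\psi=\hat a_{j-1}\mathbf f_0+\gamma\mathbf h$. Since $h_j=\delta/m$ and $\|\mathbf h\|^2\le\delta^2/m$,

$$
\|\hat{\mathbf g}_{j-1}-\boldsymbol\psi\|^2=\gamma^2\|\mathbf f_j-\mathbf h\|^2\le\gamma^2(1-\delta/m). \tag{9}
$$

As $j+m\le d$, we have $h_{d+1}=0$, and summation by parts gives

$$
\mathbf z_i'\mathbf h=\frac1{4\sqrt d}\sum_{t=1}^dH_{it}(h_t-h_{t+1}).
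$$

The differences equal $-\delta/m^2$ on one interval of length at most $m$, equal $\delta/m^2$ on another, and vanish elsewhere. By (7), $|\mathbf z_i'\mathbf h|\le6\delta d^{-1/2}m^{-3/2}$. Also $\hat a_{j-1}\mathbf z_i'\mathbf f_0\le\alpha^{3/2}$. Hence

$$
2p(\mathbf z_i'\boldsymbol\psi)^2\le4p\alpha^3+\frac{144\,p\,\delta^2\gamma^2}{dm^3}.
$$

The first term equals $64pd^2\alpha^2\gamma^2=\delta\gamma^2/(2m)$. Since $p\le4dm^2$, the second is at most $576\delta^2\gamma^2/m\le\delta\gamma^2/(3m)$. Adding (9) completes the proof. □

### 4.2 The Decoy Examples

We build the full sample using a small number $\eta>0$ and a large integer $L$.

- For each $i$, include $L$ *base examples* $\mathbf z_i+\sqrt{1-\|\mathbf z_i\|^2}\,\mathbf e$. Every one of these $Ld$ examples has its own new coordinate vector $\mathbf e$.
- For each $1\le t\le k$, take new coordinate vectors $\mathbf e_{t,1},\dots,\mathbf e_{t,p}$. Include a group of $p$ *decoys*, obtained by scaling the following vectors to unit norm:

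$$
\eta\mathbf f_t+\mathbf e_{t,i}-\frac1p\sum_{i'=1}^p\mathbf e_{t,i'},\qquad i=1,\dots,p. \tag{10}
$$

All examples have unit norm, and the labels are $\mathbf y=\mathbf{Xf}_0$. The decoys in group $t$ sum to a positive multiple of $\mathbf f_t$, so $\mathbf f_t$ is $p$-sparse. Forming it uses all $p$ available examples.

**Lemma 4.2.** *For sufficiently small $\eta$, and then sufficiently large $L$, the unique choice of $p$-SMC at each iteration $j\le k$ is $\mathbf u_j=\mathbf f_j$. Moreover, $a_k\ge\alpha/3$.*

**Proof.** Suppose that $\mathbf u_i=\mathbf f_i$ for $i<j$. Fix $\eta$ and let $L\to\infty$. The number of decoys is fixed, so the Gram matrix of $\mathbf{Xf}_0,\dots,\mathbf{Xf}_d$ under $\langle\cdot,\cdot\rangle_\ell$ tends to $\mathbf Z'\mathbf Z/d$. The vectors $\mathbf{Zf}_1,\dots,\mathbf{Zf}_{j-1}$ are linearly independent. Hence $a_{j-1}\to\hat a_{j-1}$, and the component of $\mathbf g_{j-1}$ in $\mathbb R^{d+1}$ tends to $\hat{\mathbf g}_{j-1}$.

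The component of $\mathbf g_{j-1}$ along the new base coordinates has squared norm at most $a_{j-1}/\ell$. Its component along the decoy coordinates is exactly zero, because the residual is constant on each group. Thus

$$
\|\mathbf g_{j-1}-\hat{\mathbf g}_{j-1}\|\to0. \tag{11}
$$

Let $\mathbf u$ be a $p$-sparse unit direction. There are two possibilities.

*The direction uses a whole group $t$.* It then uses no other example, and $\mathbf u'\mathbf g_{j-1}=(\mathbf u'\mathbf f_t)(\mathbf f_t'\mathbf g_{j-1})$. By (8) and (11), the last factor tends to $\gamma$ if $t=j$ and to zero otherwise. For large $L$, the unique maximizer among these directions is $\mathbf f_j$, and its covariance tends to $\gamma$.

*The direction omits a decoy from every group.* Write

$$
\mathbf u=\mathbf u_B+\sum_{t=1}^k(\eta D_t\mathbf f_t+\mathbf v_t).
$$

Here $\mathbf u_B$ is a combination of at most $p$ base examples, $D_t$ is the sum of the coefficients of the vectors (10) in group $t$, and $\mathbf v_t$ lies in that group's new coordinates. The coordinate of $\mathbf v_t$ belonging to an omitted decoy is $-D_t/p$, so $|D_t|\le p\|\mathbf v_t\|$. As $\sum_t\|\mathbf v_t\|^2\le1$, we obtain

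$$
\Big\|\eta\sum_tD_t\mathbf f_t\Big\|\le\eta p,\qquad \|\mathbf u_B\|\le1+\eta p .
$$

Let $c_q$ be the coefficients in $\mathbf u_B$, and let $\mathbf v=\sum_qc_q\mathbf z_{i_q}$ be its component in $\mathbb R^{d+1}$. The new base coordinates ensure that $\|\mathbf v\|^2+\frac12\sum_qc_q^2\le\|\mathbf u_B\|^2$. With $\boldsymbol\psi$ from Lemma 4.1, the Cauchy-Schwarz inequality gives

$$
\mathbf u_B'\hat{\mathbf g}_{j-1}=\mathbf v'(\hat{\mathbf g}_{j-1}-\boldsymbol\psi)+\sum_qc_q\mathbf z_{i_q}'\boldsymbol\psi\le\|\mathbf u_B\|\,\gamma\sqrt{1-\delta/(6m)} .
$$

Consequently,

$$
\mathbf u'\hat{\mathbf g}_{j-1}\le(1+\eta p)\gamma\sqrt{1-\delta/(6m)}+\eta p(\alpha+\gamma).
$$

The right side is independent of $\mathbf u$, $j$, and $L$. Choose $\eta$ so that it is strictly less than $\gamma$. By (11), every direction of this second kind then loses to $\mathbf f_j$ once $L$ is large.

There are only $k$ iterations, so a single $L$ serves for all of them. Finally, $a_k\to\alpha(d-k)/d\ge\alpha/2$. □

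### 4.3 The Lower Bound for All Sparsity Levels

**Theorem 4.3.** *For all $k,p\ge1$, there is a normalized sample, with all examples of unit norm, on which every run of $p$-SMC satisfies $a_k\ge2^{-20}E(k,p)$.*

**Proof.** For $p\le d^3$, combine Lemma 4.2 with (6).

For $p>d^3$, we use the classical chain [16]. Let $\ell=3k$ and $\mathbf x_t=(\mathbf e_t-\mathbf e_{t+1})/\sqrt2\in\mathbb R^{\ell+1}$, and give every example the label $c=(10k^3)^{-1/2}$. The vector with entries $w_i=\sqrt2\,c(\ell/2+1-i)$ produces these labels, and

$$
\|\mathbf w\|^2=c^2\ell(\ell+1)(\ell+2)/6\le1 .
$$

Since $p\ge\ell$, each $\mathbf u_j$ is a multiple of $\mathbf g_{j-1}$.

We claim that $V_j$ is supported on the first $j$ and last $j$ coordinates. This is trivial for $j=0$. If it holds for $j$, the residual equals $c$ on examples $j+1,\dots,\ell-j$. The gradient then vanishes on coordinates $j+2,\dots,\ell-j$, which proves the claim for $j+1$.

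After $k$ iterations, the middle $k$ examples still have residual $c$. Hence $a_k\ge c^2/3=E(k,p)/30$. □

## 5 Sparse Maximal Alignment

Each iteration of $p$-SMA minimizes the next error. It therefore does at least as well as $p$ iterations of SMC started from the same state, which gives the upper bound below. For the lower bound, we use two groups of examples. One group would fit the labels exactly in two iterations, but the other always offers slightly more immediate progress.

**Theorem 5.1.** *For all $k,p\ge1$, $p$-SMA satisfies $a_k\le1/(p\sqrt k)$ on every normalized sample. There is a normalized sample on which every run satisfies $a_k\ge1/(28p\sqrt k)$.*

**Proof.** *Upper bound.* Assume $a_k>0$. Starting from $V_{j-1}$, perform $p$ auxiliary iterations of 1-SMC. Denote their errors by $b_0=a_{j-1},b_1,\dots,b_p$ and their feature variances by $\tilde s_1,\dots,\tilde s_p$. The final fit uses a vector of $V_{j-1}$ plus a single $p$-sparse vector, so $a_j\le b_p$.

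Apply Lemmas 3.2 and 3.3 with sparsity one. Since $b_{i-1}\le1$, they give $b_{i-1}-b_i\ge b_{i-1}^3/(2\tilde s_i)$. By convexity of $b^{-2}$,

$$
b_i^{-2}-b_{i-1}^{-2}\ge\frac{2(b_{i-1}-b_i)}{b_{i-1}^3}\ge\frac1{\tilde s_i}.
$$

Lemma 3.1 and the arithmetic-geometric mean inequality give $\sum_i1/\tilde s_i\ge p^2$. Thus $a_j^{-2}\ge a_{j-1}^{-2}+p^2$, and summing over $j$ proves the bound.

*Lower bound.* Put $\alpha=1/(7p\sqrt k)$ and work in the orthogonal sum $\mathbb R\mathbf w\oplus\mathbb R^{2p}\oplus\mathbb R^{2kp}$, where $\|\mathbf w\|=1$. Group $A$ uses the second summand and group $B$ uses the third:

$$
\begin{aligned}
A:&\quad \sqrt\alpha\,\mathbf w+\frac1{\sqrt2}\Big(\mathbf e_i-\frac{\mathbf 1}{2p}\Big), && i=1,\dots,2p,\\
B:&\quad \sqrt{3\alpha/k}\,\mathbf w+\frac1{\sqrt2}\Big(\mathbf e_i-\frac{\mathbf 1}{2kp}\Big), && i=1,\dots,2kp.
\end{aligned}
$$

Include each point of $A$ exactly $k$ times and each point of $B$ once, and let $\mathbf y=\mathbf{Xw}$. The sample is normalized, $\ell=4kp$, and $a_0\ge\alpha/2$.

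A combination of the points of $A$ with coefficient vector $\mathbf c$ has the undeflated feature $\sqrt\alpha(\mathbf 1'\mathbf c)\mathbf y+\boldsymbol\xi$. Here $\boldsymbol\xi$ is supported on $A$ and orthogonal to $\mathbf y$, with

$$
\|\boldsymbol\xi\|_\ell^2=\frac1{16p}\Big(\|\mathbf c\|^2-\frac{(\mathbf 1'\mathbf c)^2}{2p}\Big).
$$

For $B$, the feature is $\sqrt{3\alpha/k}\,(\mathbf 1'\mathbf c)\mathbf y+\boldsymbol\xi$. Now $\boldsymbol\xi$ is supported on $B$, is again orthogonal to $\mathbf y$, and satisfies the same formula with $p$ replaced by $kp$.

Suppose that the coefficients in the two groups range independently over subspaces $C_A$ and $C_B$. Let $\pi_A<2p$ and $\pi_B<2kp$ be the squared norms of the projections of $\mathbf 1$ onto these subspaces. In each group, maximize the squared coefficient of $\mathbf y$ divided by $\|\boldsymbol\xi\|_\ell^2$. The maxima are

$$
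Q_A=\frac{16p\alpha\,\pi_A}{1-\pi_A/(2p)},\qquad Q_B=\frac{48p\alpha\,\pi_B}{1-\pi_B/(2kp)} .
$$

The least squares error is therefore

$$
\min_{\lambda}\Big\{(1-\lambda)^2a_0+\frac{\lambda^2}{Q_A+Q_B}\Big\}=\frac1{a_0^{-1}+Q_A+Q_B}, \tag{12}
$$

where the right side is also valid when $Q_A+Q_B=0$.

We claim that only $B$ is used in the first $k$ iterations. Otherwise, let $j$ be the first iteration whose direction uses $t\ge1$ distinct points of $A$. Its error is at least that of the space spanned by $V_{j-1}$ and the selected points. For this space $\pi_A=t\le p$, so $Q_A\le32p\alpha t$.

Replace these $t$ points by points of $B$ that have not yet been selected. This increases $\pi_B$ by exactly $t$, leaving it at most $kp$, and so increases $Q_B$ by at least $48p\alpha t$. By (12), the error strictly decreases. The improved fit uses $V_{j-1}$ and a single $p$-sparse direction, which contradicts the choice made by $p$-SMA.

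After $k$ iterations, $Q_A=0$ and $\pi_B\le kp$. Hence

$$
a_k^{-1}\le2/\alpha+96kp^2\alpha\le28p\sqrt k .\qquad\square
$$

For $p=1$, the lower bound also applies to the practical version of SMA in [1], which examines $c$ uniformly sampled kernel columns per iteration. Unused points of $B$ always make up at least a quarter of the sample, and any one of them beats every point of $A$. Thus $a_k\ge1/(28\sqrt k)$ with probability at least $1-k(3/4)^c$.

## 6 Cost of Sparsity

### 6.1 Comparison of the Methods

Table 1 collects Proposition 2.2 and Theorems 3.5, 4.3, and 5.1. The KPLS row follows from Theorem 3.5 with $p\ge\max\{\ell,k^3\}$ and from the chain in Section 4.3.

**TABLE 1**
Orders of the Worst-Case Training Error on Normalized Samples

| Method | Error after $k$ iterations | Order of $p$ needed for error $O(k^{-3})$ |
|---|---|---|
| KPLS | $k^{-3}$ | (dense) |
| Best $p$-sparse directions | $1/(kp)$ | $k^2$ |
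| $p$-SMA | $1/(p\sqrt k)$ | $k^{5/2}$ |
| $p$-SMC | $E(k,p)$ | $k^3$ |

Now fix a budget of $n=kp$ kernel evaluations per test point. The best possible error has order $1/n$, whereas that of $p$-SMC has order

$$
\frac{\sqrt p}{n}\ \ (p\le n^{1/2}),\qquad n^{-3/4}\ \ (n^{1/2}\le p\le n^{3/4}),\qquad \Big(\frac pn\Big)^3\ \ (p\ge n^{3/4}).
$$

Single-example SMC is therefore optimal up to a constant, in agreement with the experiment in [1]. Larger $p$ makes the guarantee worse, except on the middle interval, where the allocation of the budget does not affect the order.

For $p$-SMA the error has order $\sqrt k/n$, so the preference is reversed. Single-example SMA needs order $\epsilon^{-2}$ kernel evaluations to guarantee error $\epsilon$, while SMC needs only order $\epsilon^{-1}$.

These gaps can be closed without searching over subsets. The randomized procedure of Proposition 2.2 attains expected error at most $1/(n+1)$ for every allocation, and finds its directions using $O(n^2)$ kernel evaluations.

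### 6.2 Noisy Labels

**Corollary 6.1.** *Suppose that $\|\mathbf x_i\|\le1$ and that $\mathbf y$ is arbitrary. Let $R=2^{20}E(k,p)$ for $p$-SMC and $R=1/(p\sqrt k)$ for $p$-SMA. Then, for every $\mathbf w$,*

$$
a_k\le4\max\left\{\|\mathbf y-\mathbf{Xw}\|_\ell^2,\ R\|\mathbf w\|^2\right\}.
$$

**Proof.** The upper-bound proofs use the assumption on the labels only through regularity. They need it for convex combinations of $\mathbf r_0,\dots,\mathbf r_k$ and for the auxiliary residuals in Theorem 5.1. Each such vector $\mathbf r$ satisfies $\langle\mathbf r,\mathbf y\rangle_\ell\ge\|\mathbf r\|_\ell^2\ge a_k$.

If $a_k>4\|\mathbf y-\mathbf{Xw}\|_\ell^2$, the Cauchy-Schwarz inequality gives $\langle\mathbf r,\mathbf{Xw}\rangle_\ell\ge\|\mathbf r\|_\ell^2/2$. Hence $\mathbf w\ne\mathbf 0$ and $\|\mathbf X'\mathbf r/\ell\|\ge\|\mathbf r\|_\ell^2/(2\|\mathbf w\|)$. Dividing the labels by $2\|\mathbf w\|$ leaves the directions unchanged and makes all of these vectors regular. The upper bounds then give $a_k/(4\|\mathbf w\|^2)\le R$. □

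## 7 Conclusions

We have determined, up to absolute constants, the worst-case training error of the two $p$-sparse methods of [1] on normalized samples. Covariance maximization has three regimes, including a range in which its error has order $(kp)^{-3/4}$. Alignment maximization has error of order $1/(p\sqrt k)$. Relative to the best directions of the same sparsity, the first loses a factor of order $\sqrt p$ when $p\le k$, and the second always loses a factor of order $\sqrt k$.

The results concern training error, and the constants have not been optimized. The lower bounds use high-dimensional samples which depend on $k$ and $p$, so better rates may hold for a particular kernel in a fixed dimension. Finally, the decoys of Section 4 are rare within their sample. That construction therefore does not settle the rate of $p$-SMC, for $p>1$, when its search is restricted to a random set of candidates.
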